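# Limits of Local Spin Models for Feedback Arc Sets of Random Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Zhou described the minimum feedback arc set problem by a spin model with $H$ heights, and asked whether a better model could do without $H$. We study all models with finitely many labels and finite-range constraints that do not depend on the number $N$ of vertices or on the arc weights. We require them to be *sound*: on locally tree-like digraphs of bounded degree, the retained arcs must be acyclic up to $o(N)$ deletions.

We prove that every such model fails on directed Erdős–Rényi graphs of any fixed arc density $\alpha>1$, in two senses. With uniform weights, all but an exponentially small fraction of the minimum feedback arc sets differ in $\Omega(N)$ arcs from every configuration of the model. With independent weights from a bounded atomless law, the best configuration costs $\Omega(N)$ more than the optimum.

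The first statement extends to inverse temperature $x$ when $\alpha>1+e^{-x}$. This threshold is sharp, since below it we construct a sound model that captures the free energy. We do not decide the ground-state energy for exactly uniform weights.

## Introduction

The cavity method needs local constraints, whereas the absence of cycles is a global property. For undirected graphs, Zhou [1] reconciled the two by letting each retained vertex point to at most one neighbor. His model admits every forest and has no cutoff parameter. It also admits components with a single cycle, but a sparse random graph has only $o(N)$ disjoint cycles, so these are harmless.

For directed graphs, Zhao and Zhou [2] assigned one of $H$ heights to each vertex and removed the arcs that fail to descend. Their algorithm slows down as $H$ grows, and their estimates of the optimum must be extrapolated to $H=\infty$. The first question in their Discussion is whether $H$ is an artifact of their representation. Related treatments of feedback vertex sets [3] and of segmentation into layers [4] carry a similar parameter. Is there a directed counterpart of the pointer model?

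We show that there is none among sound models with finitely many labels and finite range, at any density above the percolation threshold. The obstruction lies in the infinite directed paths of the local limit. If a sound model retains such paths, then some vertex starts exactly one of them. In a typical optimal solution such paths exist, but no vertex starts exactly one.

The closest earlier lower bounds are of two kinds. Exact local certification of acyclicity needs labels of unbounded size, by cutting and regluing arguments [5, 6]. Those arguments apply equally to undirected forests, so they do not exclude models that tolerate $o(N)$ cycles. There are also specially constructed sparse acyclic graphs that stay deep after few deletions [7, 8], which limits the height model in the worst case. Our bounds concern the random ensemble itself and all sound local constraints.

Besides regluing, we borrow two ideas. One is the use of insertion tolerance to study ends of percolation clusters [9]. The other is the near-uniqueness of optima under continuous weights [10].

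## Local models of the feedback arc set problem

Let $D=(V,A)$ have $N$ vertices and $M$ arcs, with loops and parallel arcs allowed. A *feedback arc set* (FAS) is a set $\Gamma\subseteq A$ whose complement is acyclic, that is, has no directed cycle. We regard each arc set as a digraph on $V$. Distances, balls and forests ignore directions.

A *local model* consists of a finite label set, a range $R$, and a set of permitted views. A labeling gives a label to every vertex and arc, and the label of an arc determines whether it is *kept* or *removed*. The *view* at a vertex is the tree of non-backtracking walks of length at most $R$ from it, with labels and arc directions recorded. Away from short cycles this is the labeled ball of radius $R$. A labeling is *valid* if all its views are permitted. There is no bound on the degrees in a permitted view. The model does not depend on $N$ or on the weights.

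The model is *sound* if the following holds. Take any sequence of validly labeled digraphs with $N\to\infty$, bounded degrees, and $o(N)$ undirected cycles of each fixed length. Then the kept arcs can be made acyclic by $o(N)$ deletions.

This requirement is natural for the cavity method, whose equations do not distinguish a graph from its covers. The height model is sound for each fixed $H$. So is the pointer construction, with the pointers recorded on the arcs.

## FAS on directed random graphs

The directed Erdős–Rényi graph $D(N,\alpha)$ has a Poisson number of arcs with mean $\alpha N$, with independent uniform endpoints. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

For $0<x<\infty$, let $P_x(\Gamma)\propto e^{-x|\Gamma|}$ be the Boltzmann distribution on the feedback arc sets of $D$, each counted once. Let $P_\infty$ be uniform on the minimum ones. Put
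$$p=\frac1{1+e^{-x}},$$
with $p=1$ at $x=\infty$.

**Theorem 1.** *Fix a sound local model, and let $D=D(N,\alpha)$.*

*(a) Let $0<x\le\infty$ and $\alpha p>1$. There is $c>0$ such that w.h.p.*
$$P_x\big(\Gamma\text{ differs in at most }cN\text{ arcs from the removed set of some valid labeling}\big)\le e^{-cN}.$$

*(b) Let $\alpha>1$, and give the arcs independent weights from a fixed atomless law on $(0,1]$. There is $c>0$ such that w.h.p. every valid labeling removes weight at least $cN$ more than the minimum weight of a FAS.*

The model may be chosen with knowledge of $\alpha$, $x$ and the weight law. Part (b) covers weights uniform on $[1-\eta,1]$ for arbitrarily small $\eta>0$. The next theorem shows that the thresholds cannot be lowered.

**Theorem 2.** *If $0<x<\infty$ and $\alpha p<1$, there is a sound model of range one, depending on $\alpha p$, for which w.h.p.*
$$P_x\big(\Gamma\text{ is the removed set of a valid labeling}\big)\ge e^{-o(N)}.$$
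*If $\alpha<1$, there is a sound model of range one that w.h.p. has a valid labeling removing only $o(N)$ arcs.*

Theorem 2 is proved in Supplementary Information section IV. Theorem 1 follows from the two propositions below. The standard facts (F1)–(F4) that we use are stated in Supplementary Information section I.

## From local constraints to layers

An arc *follows* another if its tail is the head of the other. A digraph is *$q$-layered* if its arcs can be placed in layers $1,\dots,q$ so that:

1. The layer never increases from an arc to one that follows it.
2. Each layer is *merging* or *splitting*. In a merging layer, every arc is followed by at most one arc of that layer. In a splitting layer, every arc follows at most one arc of that layer.

Deleting arcs preserves these conditions. We need two further observations.

First, *every oriented forest is 2-layered*. Root each tree. The arcs pointing toward the root form an upper merging layer, and the others form a lower splitting layer.

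Second, *the directed cycles of a layered digraph are vertex-disjoint*. By condition 1, two cycles that meet lie in one layer. If they are distinct, their union is strongly connected and has more arcs than vertices. It therefore has a vertex with two outgoing arcs and a vertex with two incoming arcs, contradicting condition 2.

Let $d(S)=d_q(S)$ be the least number of deletions that make an arc set $S$ $q$-layered. Adding an arc $e$ gives
$$d(S)\le d(S+e)\le d(S)+1.\tag{1}$$

**Proposition 3.** *For every sound local model and every $\alpha$ there is $q$ such that w.h.p. $d_q(S)=o(N)$, uniformly over the kept sets $S$ of all valid labelings of $D(N,\alpha)$.*

The proof is in Supplementary Information section II.

## Saturated acyclic subgraphs

An optimal solution should accept a new arc that closes no cycle. We express this as an inequality between expectations.

A *local density* of $S$ is the fraction of vertices whose ball of a fixed radius in $S$ has a given property. A *test function* has the form $F(S,e)=f(S,e)g(S)$. Here $f\ge0$ is a bounded function of a fixed-radius ball around the arc $e$ in $S$, and $g\ge0$ is a continuous function of finitely many local densities.

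Let $S$ be a random acyclic subgraph of $D(N,\alpha)$, defined along some sequence $N\to\infty$. We call it *$\rho$-saturated* if every test function satisfies
$$\frac1N\,\mathbb E\sum_{e\in S}F(S,e)\ \ge\ \rho\,\mathbb E\big[F(S+e,e)\,\mathbf 1\{S+e\text{ is acyclic}\}\big]-o(1).\tag{2}$$
On the right, $e$ is a fresh arc with uniform endpoints, independent of everything else.

**Proposition 4.** *For every $\alpha$, $q$ and $\rho>1$ there is $K$ such that every $\rho$-saturated $S$ has $d_q(S)>N/K$ w.h.p.*

The proof is in Supplementary Information section III. Its idea is that an unbranched path of length $n$ offers $n$ places to insert a side arc. The insertion can almost be undone by locating the first branch point. Saturation therefore makes long unbranched paths rare, while a layered graph with infinite paths cannot avoid them.

## From optimality to saturation

We now prove Theorem 1, with $q$ taken from Proposition 3. In both parts we charge a small penalty for $d(S)$ and show that saturation survives.

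### Uniform weights

Choose $t>0$ with $\rho=\alpha pe^{-t}>1$. Regard $P_x$ as a law on the acyclic sets $S=A\setminus\Gamma$, and define
$$Q_D(S)\propto P_x(S)\,e^{-td(S)}.$$
We claim that whenever $S+e$ is acyclic,
$$Q_{D+e}(S+e)\ge pe^{-t}\,Q_D(S).\tag{3}$$

For finite $x$, use the unnormalized weights $e^{x|S|-td(S)}$. By (1), the weight of $S+e$ is at least $e^{x-t}$ times that of $S$. Also by (1), the normalizing sum grows by a factor of at most $1+e^x$.

For $x=\infty$, we may assume that $S$ is a maximum acyclic set of $D$. The maximum size then grows by one. Every new maximizer is $S'+e$ for an old maximizer $S'$. By (1), the sum of $e^{-td}$ over maximizers does not grow, while the weight of $S+e$ is at least $e^{-t}$ times that of $S$. This proves (3).

The Mecke formula (F2) and (3) show that a sample from $Q_D$ is $\rho$-saturated. By Proposition 4, w.h.p. $Q_D(d>N/K)\ge1/2$. For such $D$,
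$$e^{-tN/(2K)}P_x\Big(d\le \frac N{2K}\Big)\le\sum_SP_x(S)e^{-td(S)}\le2e^{-tN/K}.$$
Hence $P_x(d\le N/(2K))\le2e^{-tN/(2K)}$.

If $\Gamma$ is within $cN$ arcs of the removed set of a valid labeling, then (1) and Proposition 3 give $d(A\setminus\Gamma)\le cN+o(N)$. A sufficiently small $c$ proves part (a). ∎

### Atomless weights

Write $W(S)$ for the total weight of $S$. Let $W_*$ be the largest weight of an acyclic set, and $W_q$ the largest weight of an acyclic $q$-layered set. We first show that
$$\liminf_{N\to\infty}\frac1N\,\mathbb E(W_*-W_q)>0.\tag{4}$$

Otherwise there are positive numbers $t=t_N\to0$ with $\mathbb E(W_*-W_q)\le t^2N$ along a subsequence. Let $S$ maximize
$$\Psi(S)=W(S)-td(S)$$
over acyclic sets. The maximizer is almost surely unique. Since $\Psi(S)\ge W_q$, we have $td(S)\le W_*-W_q$, and so $\mathbb E\,d(S)\le tN=o(N)$. We will show that $S$ is $\alpha$-saturated, contradicting Proposition 4.

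Call an arc $a$ *soft* if some acyclic set with score at least $\Psi(S)-t$ differs from $S$ at $a$. Loops are never soft. For any other arc, condition on $D$ and on all weights except $w_a$. The best score with $a$ minus the best score without $a$ then equals $w_a-y$ for a constant $y$. Thus $a$ is soft with conditional probability at most
$$\sup_y\mathbb P(|w_a-y|\le t).$$
This tends to zero because the law is atomless. Hence w.h.p. only $o(N)$ arcs are soft.

Add a fresh weighted arc $e$, and let $S'$ be the new maximizer. W.h.p. $w_e>t$. If in addition $S+e$ is acyclic, then (1) gives
$$\Psi(S')\ge\Psi(S+e)\ge\Psi(S)+w_e-t>\Psi(S).$$
So $e\in S'$, and by (1) again,
$$\Psi(S'-e)\ge\Psi(S')-w_e\ge\Psi(S)-t.$$
Therefore $S'$ and $S+e$ differ only at soft arcs.

The soft arcs were determined before $e$ was drawn. By (F1), w.h.p. none lies within a fixed distance of $e$, and changing them alters every local density by $o(1)$. On the event that $S+e$ is acyclic, we thus have $F(S',e)=F(S+e,e)+o(1)$ w.h.p. The Mecke formula now gives (2) with $\rho=\alpha$. This proves (4).

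Adding an arc changes $W_*$ and $W_q$ by at most one, so (F2) bounds their variances by $O(N)$. Hence w.h.p. $W_*-W_q\ge2cN$ for some $c>0$.

By Proposition 3, the kept set of any valid labeling becomes $q$-layered after $o(N)$ deletions. Its remaining cycles are vertex-disjoint, so by (F1) it becomes acyclic after $o(N)$ more. Its weight is therefore at most $W_q+o(N)\le W_*-cN$. This proves part (b). ∎

## Discussion

Above the threshold, no fixed sound local model can reproduce the typical solutions, or the ground-state energy for atomless weights. Within this class of models, some parameter must grow as the error shrinks, as $H$ does in [2]. The pointer model [1] shows that undirected decycling has no such obstruction.

Three issues remain. The first is the ground-state energy for exactly uniform weights. Theorem 1(a) does not exclude a model that attains the optimal density through exponentially atypical solutions. The second is the size of $c$, which comes from a compactness argument and is not explicit. The third is the critical line $\alpha=1+e^{-x}$, which neither theorem covers.

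---

# Supplementary Information

## I. Standard facts

**(F1) Local convergence [11].** The graph $D(N,\alpha)$ converges locally in probability to a random tree $T_\alpha$. Each vertex of $T_\alpha$ has independent Poisson($\alpha$) numbers of children attached by incoming and by outgoing arcs. Also $M/N\to\alpha$ in probability, and the size of a fixed-radius ball around a uniform vertex has bounded second moment.

In a sequence converging locally to $T_\alpha$, only $o(N)$ vertices lie within a fixed distance of any set of $o(N)$ vertices. Only $o(N)$ vertices lie on cycles of bounded length, so any family of vertex-disjoint cycles has $o(N)$ members.

**(F2) Mecke formula and Poincaré inequality [12].** Let $e$ be a fresh arc, carrying a fresh weight if the arcs are weighted. For nonnegative $G$ and square-integrable $X$,
$$\mathbb E\sum_{a\in A}G(D,a)=\alpha N\,\mathbb E\,G(D+e,e),$$
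$$\operatorname{Var}X(D)\le\alpha N\,\mathbb E\big(X(D+e)-X(D)\big)^2.$$

**(F3) Root properties [13].** Consider a local limit of finite marked graphs with uniform roots. A property that holds almost surely at the root holds almost surely at every vertex.

**(F4) Counting paths.** For each sequence of $n$ arc directions, $T_\alpha$ has on average $\alpha^n$ paths from the root with those directions. When counting such paths in expectation, the side trees at their vertices may be treated as independent copies of $T_\alpha$. This is the Mecke formula applied $n$ times.

We use (F4) for subgraphs defined by a rule of bounded radius. If the expected number of $n$-step paths from the root in such a subgraph tends to zero, its components in $T_\alpha$ are finite. By (F1), the corresponding subgraph of $D(N,\alpha)$ then w.h.p. becomes a forest after $o(N)$ deletions.

## II. Sound models are layered

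We prove Proposition 3.

### A. Types and regluing

The *half-view* at one end of an arc is the labeled tree of non-backtracking walks of length at most $R$ from that end that do not start along the arc. The *type* of an arc consists of its label and its half-views at the tail and at the head.

Cut every arc of a finite validly labeled digraph into a tail half and a head half. Rejoin them by any bijection that matches halves of equal type. We claim that the new labeling is valid.

A half-view of depth $k+1$ is assembled from the vertex label and, for each other incident half-arc, its direction, its label and the depth-$k$ half-view at its partner. The old and new partners originally had equal half-views. Induction on $k$ therefore shows that all half-views up to depth $R$ are unchanged, and hence so are all views.

For types $a,b$ of kept arcs, write $a\to b$ if an arc of type $b$ follows one of type $a$ in some finite valid labeling. The strongly connected components of this relation, including single types, are called *classes*.

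A class *forks* if some vertex in a finite valid labeling has an incoming arc and two outgoing arcs with types in the class. It *joins* if some such vertex has two incoming arcs and an outgoing arc with types in the class.

### B. No class both forks and joins

Suppose a class does both. Let $s$ be a forking vertex, with incoming type $a_0$ and outgoing types $b_1,b_2$. Let $m$ be a joining vertex, with incoming types $a_1,a_2$ and outgoing type $b_0$.

For $i=0,1,2$, choose a chain of transitions from $b_i$ to $a_i$, which may be empty if $b_i=a_i$. Choose a vertex witnessing each transition. Take $s$, $m$ and all these witnesses in disjoint copies of their labeled digraphs.

Rejoin the half-arcs along the three chains. Each type has equally many tail halves and head halves left, so the matching can be completed. We obtain a finite valid labeling $B$ with three arc-disjoint kept paths: $L_0$ from $m$ to $s$, and $L_1,L_2$ from $s$ to $m$.

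For even $n$, form a random $n$-fold cover of $B$. Each vertex is replaced by $n$ copies, and each arc by an independent uniform matching between the copies of its ends. Views are preserved, so the cover is valid. Its degrees are bounded, and its expected number of cycles of each fixed length is $O(1)$.

The closed walks $L_1L_0$ and $L_2L_0$ lift to $2n$ kept walks between copies of $s$. These define two independent uniform permutations $\pi_1,\pi_2$. For a fixed set $U$ of $n/2$ copies, a small constant $\varepsilon>0$, and large $n$,
$$\mathbb P\big(|\pi_i(U)\setminus U|\le\varepsilon n\big)=\binom n{n/2}^{-1}\sum_{k\le\varepsilon n}\binom{n/2}k^2\le2^{-2n/3}.$$
There are at most $2^n$ sets $U$. By independence of $\pi_1$ and $\pi_2$, w.h.p. more than $\varepsilon n$ of the lifted walks lead from $U$ to its complement, for every $U$.

Delete kept arcs until the remaining ones are acyclic, and order the vertices so that those arcs point forward. Let $U$ be the later half of the copies of $s$. Every lifted walk from $U$ to its complement contains a deleted arc, and an arc belongs to at most two lifted walks. So at least $\varepsilon n/2$ arcs were deleted. This contradicts soundness.

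### C. Finitely many layers suffice

Take a valid labeling of $D(N,\alpha)$. Order the classes that occur so that transitions never go upward. By subsection B, each class is a merging or a splitting layer. It remains to bound the number of layers, since the degrees are unbounded.

Call an arc *heavy* if one of its ends is within distance $R$ of a vertex of degree greater than $\Delta$. The other arcs have at most $q_0$ types, where $q_0$ depends only on $\Delta$ and the model.

Every vertex on a path of heavy arcs is within distance $R+1$ of a vertex of degree greater than $\Delta$. In the path count (F4), each of these events has probability at most $\varepsilon_\Delta$, where $\varepsilon_\Delta\to0$ as $\Delta\to\infty$. The events are independent for path vertices spaced $2R+3$ apart. The expected number of heavy $n$-step paths from the root is therefore at most
$$(2\alpha)^n\,\varepsilon_\Delta^{\lfloor n/(2R+3)\rfloor}.$$
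Fix $\Delta$ so that this tends to zero. By (F4), w.h.p. the heavy arcs form a forest after $o(N)$ deletions. These deletions do not depend on the labeling.

Keep one layer for each of the at most $q_0$ classes that contain a non-heavy arc. The other classes fill at most $q_0+1$ gaps in the order. After the deletions, the arcs of each gap form a forest, so two layers in that position suffice for them. Thus $q=3q_0+2$ works. ∎

## III. Saturated subgraphs are far from layered

We prove Proposition 4. A *$k$-path* is a directed path with $k$ arcs, and a *ray* is an infinite forward directed path. Let $\theta_k$ be the fraction of vertices that start a $k$-path in $S$.

For $1\le n\le r$, call a vertex $v$ *$(n,r)$-thin* if it starts an $r$-path and all its $r$-paths share their first $n$ arcs. Write $v=v_0,v_1,\dots,v_n$ for this common segment. Let $\tau_{n,r}$ be the fraction of such vertices.

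### A. Two inequalities

**Lemma 5.** *Let $S$ be $\rho$-saturated with $\rho>1$. For fixed $0\le k<r$ and $1\le n\le r$, the following hold up to errors that tend to zero in probability:*
$$\theta_{k+1}\ge\rho\,(1-\theta_{k+1})(\theta_k-\theta_r),\tag{5}$$
$$n\,\tau_{n,r}^2\le4.\tag{6}$$

*Proof.* Inequality (2) also holds when $f$ is bounded only by the size of a fixed-radius ball. To see this, replace $f$ by $\min(f,L)$. The left side can only decrease, and by (F1) the right side changes by $O(1/L)$ uniformly in $N$.

Suppose that continuous functions $a(S),b(S)$ of finitely many local densities satisfy
$$\frac1N\sum_{e\in S}f(S,e)\le a(S),\qquad \mathbb E_e\big[f(S+e,e)\mathbf 1\{S+e\text{ acyclic}\}\big]\ge b(S)-o(1),$$
with the error tending to zero in mean. Apply (2) with $g=\max(\rho b-a,0)$. Since $g(S+e)-g(S)\to0$ in probability, we obtain $\mathbb E[g(\rho b-a)]\le o(1)$. This says that $\mathbb E g^2\to0$, so $\rho b\le a+o(1)$ in probability. We use this principle twice.

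*Proof of (5).* Let $f(S,e)=1$ if $e$ is the only arc leaving its tail whose head starts a $k$-path, and let $f=0$ otherwise. We may take $a=\theta_{k+1}$.

Consider a new arc $e=(u,v)$, where $u$ starts no $(k+1)$-path and $v$ starts a $k$-path but no $r$-path. If $u$ and $v$ are at distance greater than $r$, then $S+e$ is acyclic and $f(S+e,e)=1$. The distance condition excludes a vanishing fraction of pairs. So we may take $b=(1-\theta_{k+1})(\theta_k-\theta_r)$.

*Proof of (6).* Put $f(S,e)=0$ unless the ball of radius $3r$ around $e$ in $S$ is a tree and the head of $e$ starts an $r$-path. When both conditions hold, let $f(S,e)$ count the vertices $v$ that are $(n,r)$-thin in $S-e$ and for which the tail of $e$ is one of $v_0,\dots,v_{n-1}$.

Suppose $e$ counts $v$ and has tail $v_i$. Some $r$-paths from $v$ in $S$ avoid $e$, and all of these follow $v_0,\dots,v_n$. Some use $e$, and all of these follow $v_0,\dots,v_i$ and then $e$, because the ball is a tree. So $v_i$ is the first vertex at which the $r$-paths from $v$ diverge. They leave it by exactly two arcs, one of which is $e$. Each $v$ is therefore counted by at most two arcs, and we may take $a=2$.

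For the lower bound, order the vertices so that all arcs of $S$ point forward. Take two $(n,r)$-thin vertices $v,v'$ whose balls of radius $5r$ are disjoint trees, and suppose that $v_n$ precedes $v'_n$. By symmetry and (F1), there are $(\tau_{n,r}^2/2-o(1))N^2$ such ordered pairs.

For each $i<n$, the new arc $e=(v_i,v')$ closes no cycle. Indeed, a directed path from $v'$ to $v_i$ would be longer than $r$, so it would pass through $v'_n$. Continuing it to $v_n$ would contradict the order. Moreover, $v$ is counted by $f(S+e,e)$.

Different triples $(v,v',i)$ give different pairs $(v,e)$, so we may take $b=n\tau_{n,r}^2/2$. Since $\rho>1$, (6) follows. ∎

### B. Layered subgraphs violate them

**Lemma 6.** *For every $\alpha$, $q$ and $\rho>1$ there is an integer $K$ with the following property. W.h.p., every acyclic subgraph $S$ of $D(N,\alpha)$ with $d_q(S)\le N/K$ violates some instance of (5) or (6) with $r\le K$ by more than $1/K$.*

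*Proof.* Suppose that no $K$ works. For each $K$, counterexamples then occur with probability bounded away from zero for infinitely many $N$. By (F1), we can choose deterministic counterexamples $S_K\subseteq D_K$ such that $N\to\infty$, $M/N\to\alpha$, and $D_K$ converges locally to $T_\alpha$.

Delete $o(N)$ arcs to make $S_K$ $q$-layered. This changes each local density by $o(1)$. Mark the arcs with their layers. Pass to a subsequence in which the kind of each layer is constant and the marked subgraphs converge locally.

The limit is a random locally finite $q$-layered tree. Its root probabilities $\theta_k$ and $\tau_{n,r}$ satisfy every instance of (5) and (6) exactly.

*Step 1: rays exist with positive probability.* By König's lemma, the root starts a ray with probability $\lim_r\theta_r$. If this limit is zero, letting $r\to\infty$ in (5) gives
$$\theta_{k+1}\ge\frac{\rho\theta_k}{1+\rho\theta_k}.$$
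Since $\theta_0=1$, induction gives $\theta_k\ge1-1/\rho$ for all $k$, a contradiction.

*Step 2: with positive probability the root starts exactly one ray.* In a finite layered digraph, a directed path of given positive length inside a merging layer is determined by its first arc. Inside a splitting layer it is determined by its last arc. So there are at most $M$ single-layer paths of each length.

In the limit, Fatou's lemma bounds by $\alpha$ the expected number of single-layer $\ell$-paths from the root. Applied again as $\ell\to\infty$, it gives the same bound for single-layer rays. By (F3), almost surely every vertex starts only finitely many single-layer rays.

Every ray eventually stays in one layer. On the event that rays exist, let $j$ be the lowest layer that contains a ray, and let $z$ be the head of the first arc of such a ray. Every ray from $z$ uses only layers at most $j$. By the minimality of $j$, it lies entirely in layer $j$.

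Thus $z$ starts a finite, nonzero number of rays. Follow one until it has separated from all the others. The vertex reached starts exactly one ray. By Step 1 and (F3), the root has this property with positive probability.

*Step 3: this contradicts (6).* Suppose the root starts exactly one ray, and fix $n$. The root starts finitely many $n$-paths that leave the ray, and by König's lemma each has extensions of only bounded length. So the root is $(n,r)$-thin for all large $r$. Hence
$$\mathbb P(\text{the root starts exactly one ray})\le\liminf_{r\to\infty}\tau_{n,r}\le\frac2{\sqrt n}.$$
This holds for every $n$, contradicting Step 2. ∎

Only finitely many instances of (5) and (6) have $r\le K$. Lemmas 5 and 6 therefore give Proposition 4. ∎

## IV. A sound model below the threshold

We prove Theorem 2. Put $\lambda=\alpha p<1$, taking $p=1$ for its second assertion. Choose an integer $H$ with
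$$\lambda\,(1+\lambda^{H/2})<1.$$
Label each arc either "removed" or with one of the layers $1,\dots,H+2$. Impose the two layering conditions, with layer $H+1$ splitting and all other layers merging. These constraints have range one. The model is sound because its kept cycles are vertex-disjoint.

Retain each arc of $D(N,\alpha)$ independently with probability $p$. The resulting graph $S$ has the law of $D(N,\lambda)$. Let $U$ be the set of vertices that start a directed walk of length $H$ in $S$.

We count the undirected $n$-step paths from the root of $T_\lambda$ that stay in $U$. If the direction changes $j$ times along such a path, at least $(j-1)/2$ interior vertices have both path arcs pointing into them. Each of these vertices needs an $H$-path in its own side tree, which has probability at most $\lambda^H$. By (F4), the expected count is at most
$$2\lambda^n\sum_{j=0}^{n-1}\binom{n-1}j\lambda^{H(j-1)/2}=2\lambda^{n-H/2}(1+\lambda^{H/2})^{n-1}\longrightarrow0.$$
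So w.h.p. the subgraph of $S$ induced on $U$ becomes a forest after $o(N)$ deletions.

Put this forest in layers $H+2$ and $H+1$. Every arc with head in $U$ also has its tail in $U$, so the other arcs have their heads outside $U$. Put such an arc in layer $k+1$, where $k<H$ is the length of the longest directed walk in $S$ from its head.

This labeling is valid, and its kept set is acyclic and omits only $o(N)$ arcs of $S$. With $p=1$, this proves the second assertion.

Now let $x$ be finite. For a suitable sequence $\delta_N\to0$, call $S\subseteq A$ *good* if at most $\delta_NN$ deletions turn it into the acyclic kept set of a valid labeling. We have shown that, w.h.p. over $D$, the randomly retained set is good with conditional probability at least $1/2$. For such $D$,
$$\sum_{S\text{ good}}e^{x|S|}\ \ge\ \tfrac12(1+e^x)^M\ \ge\ \tfrac12\sum_{S\text{ acyclic}}e^{x|S|}.$$
Each acyclic kept set arises from at most $\sum_{k\le\delta_NN}\binom Mk=e^{o(N)}$ good sets. Each of these has weight at most $e^{x\delta_NN}$ times its own. The acyclic kept sets therefore carry a fraction at least $e^{-o(N)}$ of the Boltzmann weight. ∎
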